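\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\CI}{\mathrm{CI}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{\bf Exact and Adaptive Inference for Panel Data Regression with Stationary Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Inference for fixed effects quantile regression under temporal dependence rests on large sample approximations. We propose a confidence interval that adds time-shifted copies of the regressors to the regression and hides the true alignment among them at random. If the errors are stationary given the regressors, so that the slope is common to all quantiles, the interval has at least nominal coverage in every sample, under arbitrary serial and cross-sectional dependence. This guarantee can be asymptotically free. Suppose that the panel consists of i.i.d.\ clusters of fixed size, with bounded, geometrically mixing regressors that are independent of the errors. Then one version of the interval is asymptotically equal to the optimal interval of an oracle who knows the law of the error process. This holds as $T\to\infty$, for any number of units and every stationary ergodic error process with finite Fisher information and a nonsingular information matrix. In a location-scale model, where slopes vary with the quantile, we show that no interval with such a finite sample guarantee can shrink. For varying slopes, a quantile regression version of our interval remains asymptotically valid under strict exogeneity and standard mixing, density and rate conditions, as the sample and then the shifts grow.
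\end{abstract}

\section{Introduction}

Quantile regression (Koenker and Bassett, 1978) was extended to panels with individual effects by Koenker (2004), and the fixed effects quantile regression (FE-QR) estimator is now a standard tool. Kato, Galvao, and Montes-Rojas (2012) and Galvao, Gu, and Volgushev (2020) derived its limiting distribution when the number of periods $T$ grows faster than the number of units $N$. Arellano, Higgins, and Weidner (2026) and Chiang and Wu (2026) have since obtained its incidental parameter bias.

Inference under temporal dependence remains the difficult step. Weighting whole units (Galvao, Parker, and Xiao, 2024) requires many units. Kernel methods (Galvao and Yoon, 2024), fixed-smoothing methods (Chen et al., 2026) and the partitioned wild bootstrap of Galvao, Lamarche, and Parker (2025) require dependence that is short relative to $T$. All are justified asymptotically. The finite sample sign methods of Chernozhukov, Hansen, and Jansson (2009) and Coudin and Dufour (2009) exclude serial correlation in the quantile scores. There is also reason to doubt that more can be done: the long-run variance cannot be estimated uniformly well (P\"otscher, 2002), and the usual autocorrelation robust tests can have size one (Preinerstorfer and P\"otscher, 2016).

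This paper asks whether an interval can have its stated coverage under \emph{every} stationary error process, and how much length that costs. We start from a feature of the partitioned wild bootstrap. It keeps the regressors fixed and pairs them with an artificial sign process, whose cell length is tuned to imitate the dependence in the errors. Under stationarity the errors themselves, shifted in time, are a perfect imitation. We turn this observation into an interval and prove three things.

First, if the errors are stationary given the regressors, the interval has at least nominal coverage for every $N$, $T$ and design, with fixed effects and nuisance slopes (Theorem~\ref{thm:exact}). No mixing, ergodicity, moment or density condition is needed. It can be based on FE-QR, on any other equivariant estimator, or on one selected from a library.

Second, and this is the main result, the asymptotic cost can be zero (Theorem~\ref{thm:adapt}). Suppose that the panel consists of i.i.d.\ clusters of fixed size (one cluster is allowed), and that the regressors are bounded, geometrically mixing and independent of the errors. A single procedure then attains the efficiency bound of the parametric problem in which the entire law of the error process is known. It does so for every stationary ergodic error process with finite Fisher information and a nonsingular information matrix, with no restriction on $N/T$. The errors may be nonlinear, have long memory, or fail to be mixing.

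Third, we examine the boundary of these results. Stationarity given the regressors makes the slope the same at all quantiles. When slopes vary, the FE-QR version remains asymptotically valid under strict exogeneity and the usual conditions, as the shifts become long (Theorem~\ref{thm:qr}). A useful finite sample guarantee is then impossible, and a periodic regressor can rule out zero cost (Theorem~\ref{thm:limits}).

The construction combines several earlier ideas. Harris (2020) and Yuan and Shou (2024) test the independence of two series by time shifts, at the price of roughly doubling the $p$-value. Placing the observed configuration at a random position in a stationary sequence is due to Besag and Clifford (1989). For exchangeable errors, Lei and Bickel (2021), Guan (2024) and Wen, Wang, and Wang (2025) remove nuisance coefficients with permuted copies of the design. Our selection step resembles that of Yang and Kuchibhotla (2025) for conformal prediction. On the side of efficiency, adaptive estimators are known for i.i.d.\ errors (Stone, 1975; Bickel, 1982) and for ARMA models (Kreiss, 1987; Steigerwald, 1992). Generalized least squares adapts to an unknown spectrum (Hannan, 1963), and Robinson and Hidalgo (1997) exploit stochastic regressors under long memory. We know of no earlier interval that is both exact under stationarity and efficient, nor of an adaptive estimator for general ergodic errors.

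Section~\ref{sec:model} reviews the model. Section~\ref{sec:method} presents the procedure and its properties, Section~\ref{sec:limits} gives the impossibility results, and Section~\ref{sec:conc} concludes. Proofs are in the appendix.

\section{Inference for fixed effects quantile regression}\label{sec:model}

For $i=1,\dots,N$ and $t=1,\dots,T$ we observe $y_{it}\in\R$ and $x_{it}\in\R^p$ with
\begin{equation}\label{eq:model}
y_{it}=x_{it}'\beta_0+\alpha_{i0}+u_{it}.
\end{equation}
Stacking the units gives $y_t=X_t\beta_0+\alpha_0+u_t$, and we write $X=(X_1,\dots,X_T)$. The target is $\theta_0=c'\beta_0$ for a fixed $c\ne0$. The nominal level is $1-\lambda$ with $\lambda\in(0,1/2)$, and $z=\Phi^{-1}(1-\lambda/2)$.

Let $\psi_\tau(u)=\tau-I(u<0)$ and $\rho_\tau(u)=u\psi_\tau(u)$. The FE-QR estimator $\hat\beta$ is obtained by minimizing $\sum_{i,t}\rho_\tau(y_{it}-x_{it}'\beta-\alpha_i)$. Its standard theory uses the following conditions, which we need only for Theorem~\ref{thm:qr}. All bounds are uniform in $i$.

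\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} The processes $\{(u_{it},x_{it})\}_{t\in\mathbb Z}$ are strictly stationary and independent across $i$, with $\beta$-mixing coefficients at most $Ca^k$ for some $a\in(0,1)$. The regressors are bounded, and the eigenvalues of $\Var(x_{it})$ are bounded away from zero.
\item\label{A2} Given $x_{it}$, the error has $\tau$-quantile zero and a density $f_i(\cdot|x_{it})$. This density and its derivative are uniformly bounded, and it is uniformly bounded away from zero near the origin. For $s\neq t$, the density of $(u_{it},u_{is})$ given $(x_{it},x_{is})$ is uniformly bounded.
\item\label{A3} With $f_{it}=f_i(0|x_{it})$ and $\tilde x_{it}=x_{it}-\E[f_{it}x_{it}]/\E f_{it}$, the limits
\[
D=\lim\frac1N\sum_i\E[f_{it}\tilde x_{it}\tilde x_{it}'],\qquad
V=\lim\frac1N\sum_i\Var\Big(T^{-1/2}\sum_t\tilde x_{it}\psi_\tau(u_{it})\Big)
\]
exist and are nonsingular.
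\end{enumerate}

\begin{lemma}[Galvao, Gu, and Volgushev, 2020, Theorem 3]\label{lem:ggv}
Under \ref{A1}--\ref{A3}, if $N,T\to\infty$ and $N(\log T)^4/T\to0$, then $\sqrt{NT}(\hat\beta-\beta_0)\Rightarrow\mathcal N(0,\Sigma)$, where $\Sigma=D^{-1}VD^{-1}$.
\end{lemma}

When errors and regressors are independent, $V$ equals
\begin{equation}\label{eq:V0}
V_0=\lim\frac1N\sum_i\sum_{k\in\mathbb Z}\Cov(x_{i0},x_{ik})\,\E[\psi_\tau(u_{i0})\psi_\tau(u_{ik})].
\end{equation}
The partitioned wild bootstrap with cells of length $l$ replaces the last expectation by $\tau(1-\tau)(1-|k|/l)_+$, so it has one integer with which to match a matrix. A shifted copy of the errors has the right autocovariance at every lag. Under the next condition it has the right joint distribution.

\begin{enumerate}[label=(S)]
\item\label{S} Given $X$, and for every $n\le T$, the law of $(u_{s+1},\dots,u_{s+n})$ is the same for $s=0,\dots,T-n$.
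\end{enumerate}

Condition \ref{S} allows any serial and cross-sectional dependence, unit-specific distributions, discrete errors and any regressors. It excludes lagged outcomes as regressors, and errors whose scale moves with $x_{it}$. Khan and Tamer (2026) use stationarity of this kind to estimate quantile slopes in short panels.

\section{Inference with shifted regressors}\label{sec:method}

\subsection{Definition}

Choose a number of windows $M$ and a spacing $d\ge1$, and let $n=T-(M-1)d$. For $t=1,\dots,n$ define
\[
X_t^j=X_{t+(j-1)d},\qquad W_t=[X_t^1,\dots,X_t^M],\qquad \ddot W_t=W_t-\frac1n\sum_{s=1}^nW_s.
\]
The rows of $W_t$ and $\ddot W_t$ are $w_{it}'$ and $\ddot w_{it}'$. We draw one window $J$ at random and use only its outcomes, $Y_t=y_{t+(J-1)d}$. With $U_t=u_{t+(J-1)d}$,
\begin{equation}\label{eq:aug}
Y_t=W_tB_0+\alpha_0+U_t,\qquad t=1,\dots,n,
\end{equation}
where $B_0\in\R^{Mp}$ has $\beta_0$ in block $J$ and zeros elsewhere. The other blocks are placebos. Under \ref{S}, neither $W$ nor $U$ carries any information about $J$.

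A \emph{rule} consists of an estimator $\hat B(Y)$, with blocks $\hat B_j(Y)$, and positive scales $s_1(Y),\dots,s_M(Y)$. These are measurable functions of $Y$ and $X$ such that
\begin{equation}\label{eq:equi}
\hat B(Y+WB+\alpha)=\hat B(Y)+B,\qquad s_j(Y+WB+\alpha)=s_j(Y)
\end{equation}
for all $B\in\R^{Mp}$ and all unit effects $\alpha$. If $n<2$ or $\sum_t\ddot W_t'\ddot W_t$ is singular, we report the whole real line. Otherwise FE-QR applied to \eqref{eq:aug}, with $s_j=1$, is a rule. To break ties in a way that respects \eqref{eq:equi}, apply it to the within least squares residuals and add back the least squares coefficients.

\subsection{Implementation and finite sample validity}

Fix a library of $K$ rules $(\hat B^r,s^r)$ and an integer $m\ge1/\lambda$. Put $M=m$ if $K=1$ and $M=2m$ otherwise. Let
\[
\delta=\{\log(4mK)/m\}^{1/2},\qquad k_1=\lceil(1-\lambda)m\rceil,\qquad k_2=\min\{m,\ k_1+1+\lceil2m\delta\rceil\},
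\]
and define the scaled estimation errors
\[
\eta_{jr}=|c'(\hat B^r_j(Y)-B_{0j})|/s_j^r(Y).
\]
They are observed for $j\ne J$, because then $B_{0j}=0$.

\begin{enumerate}[label=Step \arabic*.,leftmargin=*]
\item Independently of the data, draw a uniform subset $\cA$ of $\{1,\dots,M\}$ of size $m$, and then a uniform element $J$ of $\cA$.
\item Fit \eqref{eq:aug} by each rule.
\item If $K=1$, put $\hat r=1$. Otherwise let $\hat r$ be the first index that minimizes the $k_2$-th smallest of $\{\eta_{jr}:j\notin\cA\}$.
\item Let $q$ be the $k_1$-th smallest of $\{\eta_{j\hat r}:j\in\cA,\ j\ne J\}$, put $\hat\theta=c'\hat B_J^{\hat r}(Y)$, and report
\[
\CI=[\hat\theta-q\,s_J^{\hat r}(Y),\ \hat\theta+q\,s_J^{\hat r}(Y)].
\]
\end{enumerate}

\begin{theorem}[Exactness]\label{thm:exact}
Assume \ref{S}.
\begin{enumerate}[(i)]
\item For every $N$, $T$ and $X$, $\Prob\{\theta_0\in\CI\mid X\}\ge k_1/m\ge1-\lambda$. The first inequality is an equality if the rank condition holds and, for each $r$, the $\eta_{jr}$ are almost surely distinct.
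\item Suppose that $K\ge2$, that the rank condition holds, and that $\gamma=1-\lambda+3\delta+3/m\le1$. Let $Q_r(\gamma)$ be the empirical $\gamma$-quantile of $\eta_{1r},\dots,\eta_{Mr}$. Then
\[
\Prob\{q\le\min_rQ_r(\gamma)\mid X\}\ge1-(4mK)^{-1}.
\]
\end{enumerate}
\end{theorem}

The choices of $m$, $d$ and the library can therefore lengthen the interval but cannot invalidate it. With $K=1$ and $m=20$, one quantile regression gives a 95\% interval.

\subsection{Adaptive efficiency}

We now show that a suitable library makes the interval efficient.

\begin{enumerate}[label=(B\arabic*)]
\item\label{B1} The units form $G$ known clusters of a fixed size $N_0$, and $x_{it}=\mu_i+\dot x_{it}$, where $\mu_i$ and $\alpha_{i0}$ are arbitrary constants. Let $\dot X_{gt}\in\R^{N_0\times p}$ and $u_{gt}\in\R^{N_0}$ collect the variables of cluster $g$. The processes $\{(\dot X_{gt},u_{gt})\}_{t\in\mathbb Z}$ are i.i.d.\ over $g$, with a law that does not depend on the sample size.
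\end{enumerate}
Taking $N_0=1$ gives independent units. Taking $G=1$ gives a fixed number of arbitrarily dependent units. In this subsection, unless $g$ is shown, vectors and matrices refer to a generic cluster.
\begin{enumerate}[label=(B\arabic*),start=2]
\item\label{B2} The process $\{\dot X_t\}$ is stationary, centered, bounded and independent of $\{u_t\}$. Its $\beta$-mixing coefficients are at most $Ca^k$ for some $a\in(0,1)$.
\item\label{B3} The process $\{u_t\}$ is stationary and ergodic. For each $L$, $(u_{-L},\dots,u_L)$ has a density $p_L$ with a weak gradient $\nabla_0p_L$ in the coordinates of $u_0$, and $\sup_L\int\|\nabla_0p_L\|^2/p_L<\infty$.
\end{enumerate}

Condition \ref{B3} says that the Fisher information for the location of one observation is finite. It holds for stable autoregressions whose innovations have finite Fisher information. It holds for scalar Gaussian processes whose spectral density has an integrable reciprocal, including long memory processes. It also holds for \emph{any} stationary ergodic process plus independent i.i.d.\ noise with finite Fisher information.

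By integration by parts, $-\nabla_0p_L/p_L$ is a martingale in $L$. It is bounded in $L^2$, so it has a limit $\sigma_0$. Let $\sigma_t$ be its time shifts. Then
\begin{equation}\label{eq:stein}
\E[\partial\phi/\partial u_k']=\E[\phi\,\sigma_k'],\qquad k\in\mathbb Z,
\end{equation}
for every bounded smooth function $\phi$ of finitely many errors that has bounded derivatives.
\begin{enumerate}[label=(B\arabic*),start=4]
\item\label{B4} The matrix $\cI=\sum_{k\in\mathbb Z}\E[\dot X_0'\sigma_0\sigma_k'\dot X_k]$ is nonsingular.
\end{enumerate}
The series converges by \ref{B2}. Put $v=c'\cI^{-1}c$.

Let $\mathcal D$ be the countable set of $\R^{N_0}$-valued trigonometric polynomials $\phi(u_{-L},\dots,u_L)$, $L\ge0$, with rational frequencies and coefficients. It is dense in $L^2$ under every law of the errors. For an array $R$, write $\phi_t(R)=\phi(R_{t-L},\dots,R_{t+L})$, and let $\nabla_k\phi_t(R)$ be its Jacobian in $R_{t+k}$. Both are set to zero if an argument falls outside the array. Let $\En=(Gn)^{-1}\sum_{g}\sum_{t=1}^n$ and $\varrho(x)=(1+x^2)^{1/2}$.

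Each $\phi\in\mathcal D$ defines a rule. Let $\tilde B$ minimize
\[
\sum_i\sum_{t=2}^n\varrho\{Y_{it}-Y_{i,t-1}-(w_{it}-w_{i,t-1})'B\}.
\]
Let $R_{it}=Y_{it}-\ddot w_{it}'\tilde B-\tilde\alpha_i$, where $\tilde\alpha_i$ minimizes $\sum_t\varrho(R_{it})$. Put $s_j=1$ and
\begin{equation}\label{eq:onestep}
\hat B^\phi=\tilde B+\hat D^{+}\,\En\ddot W_t'\phi_t(R),\qquad
\hat D=\sum_{|k|\le L}\En\ddot W_t'\nabla_k\phi_t(R)\ddot W_{t+k},
\end{equation}
where $\hat D^+$ is the Moore--Penrose inverse. Since $\tilde B$ is equivariant and $R$ is invariant, \eqref{eq:equi} holds.

\begin{theorem}[Efficiency]\label{thm:adapt}
Assume \ref{B1}--\ref{B4}. Let $T\to\infty$, and let $G\ge1$ vary with $T$ in any way. Suppose that
\[
m\to\infty,\quad d\to\infty,\quad m^4/T\to0,\quad md/T\to0,\quad(\log K)/m\to0.
\]
Suppose also that every rule in the library has $s_j=1$, and that each $\hat B^\phi$, $\phi\in\mathcal D$, is in the library for all large $T$. Then $\Delta=(GT)^{-1/2}\sum_g\sum_{t=1}^T\dot X_{gt}'\sigma_{gt}\Rightarrow\mathcal N(0,\cI)$, and the following hold.
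\begin{enumerate}[(i)]
\item The endpoints of $\CI$ are
\[
\theta_0+(GT)^{-1/2}\{c'\cI^{-1}\Delta\pm z\sqrt v+o_p(1)\}.
\]
\item For $h\in\R^p$, let $\Prob_h$ be the law of the data with slope $\beta_h=\beta_0+h/\sqrt{GT}$ and effects $\alpha_{i0}-\mu_i'h/\sqrt{GT}$. Let $\CI'$ be any sequence of intervals, possibly using the laws of the errors and regressors, with $\liminf\Prob_h\{c'\beta_h\in\CI'\}\ge1-\lambda$ for each $h$. Then, for every $\ell<2z\sqrt v$,
\[
\limsup\Prob_0\{\sqrt{GT}\,\mathrm{length}(\CI')<\ell\}<1.
\]
\end{enumerate}
\end{theorem}

For example, one may take $m=d=K=\lceil T^{1/5}+1/\lambda\rceil$ and the first $K$ elements of $\mathcal D$. This one procedure is valid in every sample under \ref{S} and efficient at every law satisfying \ref{B1}--\ref{B4}. Part (i) also shows that the randomization in Step 1 has no first order effect.

\begin{rem}
The efficient interval exploits the dependence, so it can be much shorter than an FE-QR interval with known variance. Take the Gaussian AR(2) errors with coefficients $0.7$ and $0.1$ used by Galvao, Lamarche, and Parker (2025). Let the regressor follow the same autoregression with uniform innovations of the same variance. Then $v=1$, whereas at the median $\Sigma=\sum_kr_k\arcsin r_k\approx5.6$, where $r_k$ are the autocorrelations.
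\end{rem}

\subsection{Slopes that vary with the quantile}

We return to the model of Section~\ref{sec:model} and drop \ref{S}. As with studentized permutation tests (Chung and Romano, 2013), the scales $s_j$ now matter. We obtain them from a partition, following Ibragimov and M\"uller (2010).

Divide $\{1,\dots,n\}$ into $b\ge2$ cells of the largest common length $l$ that leaves gaps of $\lceil(\log T)^2\rceil$ periods between them. Let $\hat B^{(1)},\dots,\hat B^{(b)}$ be the FE-QR estimates of \eqref{eq:aug} from the cells. The \emph{quantile rule} is
\[
\hat B=\frac1b\sum_{k=1}^b\hat B^{(k)},\qquad
s_j^2=\frac1{b(b-1)}\sum_{k=1}^b\{c'(\hat B_j^{(k)}-\hat B_j)\}^2,
\]
with $s_j$ replaced by one if it vanishes. It satisfies \eqref{eq:equi}, so Theorem~\ref{thm:exact} applies to it. It needs no density estimate.

\begin{enumerate}[label=(A\arabic*),start=4]
\item\label{A4} Condition \ref{A2} holds, with the same $f_i(\cdot|x_{it})$, when one conditions on the whole path $\{x_{is}\}_{s\in\mathbb Z}$. The limits in \ref{A3} exist when finitely many leads and lags are appended to $x_{it}$. The limit $V_0$ in \eqref{eq:V0} exists and is nonsingular.
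\end{enumerate}

\begin{theorem}\label{thm:qr}
Assume \ref{A1}--\ref{A4}, and use the quantile rule alone, with $m$ and $b$ fixed. Let $N,T\to\infty$ with $N(\log T)^4/T\to0$, and then let $d\to\infty$. Then $\Prob\{\theta_0\in\CI\}\to k_1/m$, and
\[
\sqrt{NT}\,\mathrm{length}(\CI)\Rightarrow2(c'\Sigma c)^{1/2}\{\chi^2_{b-1}/(b-1)\}^{1/2}\,t_{(k_1)},
\]
where $t_{(k_1)}$ is the $k_1$-th smallest of $m-1$ independent $|t_{b-1}|$ variables, independent of $\chi^2_{b-1}$.
\end{theorem}

As $m,b\to\infty$, the last limit tends in probability to $2z(c'\Sigma c)^{1/2}$, the scaled length of the FE-QR interval with known $\Sigma$.

\section{Limits of exact inference}\label{sec:limits}

The restrictions to a common slope and to mixing regressors cannot simply be removed. The first argument is in the spirit of Bahadur and Savage (1956).

\begin{theorem}\label{thm:limits}
Let $p=1$ and $c=1$.
\begin{enumerate}[(i)]
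\item Fix nonnegative regressors and $\zeta>0$, and let $y_{it}=\alpha_i+x_{it}+(1+\zeta x_{it})e_{it}$, where the $e_{it}$ have a common marginal distribution $F$. Suppose that an interval covers the quantile slope $1+\zeta F^{-1}(\tau)$ with probability at least $1-\lambda$ whenever the vector process $\{e_t\}$ is stationary and geometrically $\beta$-mixing. If the $e_{it}$ are i.i.d.\ standard normal, then for all $N$ and $T$ its length is at least $\zeta c_\tau$ with probability at least $1-3\lambda$. Here $c_\tau>0$ depends only on $\tau$.
\item In \eqref{eq:model}, let $N=1$ and $x_t=\dot x_t+\pi_t$, where $\dot x_t$ satisfies \ref{B2} and $\pi_t$ is a nonconstant periodic sequence. Suppose that an interval has coverage at least $1-\lambda$ under \ref{S} for every $T$. Then, under i.i.d.\ standard normal errors, its endpoints cannot both be within $o_p(T^{-1/2})$ of those of the efficient interval $\hat\theta_{LS}\pm z\{\sum_t(x_t-\bar x)^2\}^{-1/2}$.
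\end{enumerate}
\end{theorem}

Part (ii) is relevant to time-of-day indicators, such as those in the electricity application of Galvao, Lamarche, and Parker (2025). A stationary error can contain a daily cycle with a random phase.

\section{Conclusion}\label{sec:conc}

When the errors are stationary given the regressors, unknown temporal dependence does not prevent finite sample inference on a slope. Under \ref{B1}--\ref{B4} it does not lengthen the interval asymptotically either, even relative to an oracle who knows the error law. For slopes that vary with the quantile, a useful finite sample guarantee needs further restrictions on the dependence.

The efficiency result is pointwise in the error law and gives no rate of convergence. The trigonometric library was chosen for generality, and we report no simulations. The design of small libraries for moderate samples, and the treatment of lagged outcomes, remain open.

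\appendix
\section{Proof of the main results}

Matrix norms are operator norms. We use two standard consequences of geometric mixing for bounded variables, each dated at one time. The covariance of two products of such variables, separated by $k$ periods, is $O(a^k)$. A fourth cumulant of such variables whose dates span $k$ periods is $O(a^{k/3})$, as one sees by splitting at the largest gap.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Condition on $X$ and assume the rank condition, since otherwise $\CI=\R$. By \ref{S}, the law of $U$ given $(\cA,J)$ does not depend on $(\cA,J)$. So $U$ is independent of $(\cA,J)$. By \eqref{eq:aug} and \eqref{eq:equi},
\[
\eta_{jr}=|c'\hat B_j^r(U)|/s_j^r(U)
\]
is a function of $U$ alone for every $j$.

(i) The index $\hat r$ is a function of $(U,\cA)$, and given $(U,\cA)$ the index $J$ is uniform on $\cA$. We have $\theta_0\in\CI$ exactly when fewer than $k_1$ of the $\eta_{j\hat r}$, $j\in\cA$, are strictly smaller than $\eta_{J\hat r}$. At least $k_1$ values of $J$ have this property, and exactly $k_1$ do if there are no ties.

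(ii) Condition also on $U$. Let $F_r$, $F_r^{\cA}$ and $F_r^{c}$ be the empirical distribution functions of the $\eta_{jr}$ over all $j$, over $\cA$ and over its complement. Then $F_r^c-F_r=F_r-F_r^{\cA}$. Apply Hoeffding's (1963) inequality for sampling without replacement at the at most $2m$ jumps of each $F_r$. With probability at least $1-4mKe^{-2m\delta^2}=1-(4mK)^{-1}$, all these differences are at most $\delta$ in absolute value.

Work on that event, and let $q^*=\min_rQ_r(\gamma)$. Since $k_1+1+\lceil2m\delta\rceil\le m(\gamma-\delta)\le m$, the left side equals $k_2$. Some rule has $F_r^c(q^*)\ge\gamma-\delta\ge k_2/m$, so by Step 3 also $F_{\hat r}^c(q^*)\ge k_2/m$. Hence $F_{\hat r}^{\cA}(q^*)\ge k_2/m-2\delta\ge(k_1+1)/m$. Removing $J$ leaves at least $k_1$ values not above $q^*$, so $q\le q^*$.
\end{proof}

The next four lemmas assume the conditions of Theorem~\ref{thm:adapt}. Put $\nu=Gn$, and build $\dot X_t^j$ and $\dot W_t$ from $\dot X_t$. By moving constants into the fixed effects we may assume that $\E\varrho'(u_{it})=0$. Since $U$ is independent of $X$ and distributed as $(u_1,\dots,u_n)$, we identify the two when studying functions of $(X,U)$. Terms $O_p(\cdot)$, $o_p(\cdot)$ and $o(\cdot)$ may depend on a fixed $\phi\in\mathcal D$. Constants multiplying $\varepsilon$ or $\varepsilon^2$ do not.

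\begin{lemma}\label{lem:design}
Let the vectors $\omega_t$ and the uniformly bounded matrices $A_t$ be functions of the errors alone.
\begin{enumerate}[(a)]
\item $\E\|\En\dot W_t'\omega_t\|^2\le CM\nu^{-1}\,\E\,\En\|\omega_t\|^2$.
\item If $k$ is fixed and $\En A_t$ converges in probability to a constant $A$, then
\[
\big\|\En\dot W_t'A_t\dot W_{t+k}-I_M\otimes\E[\dot X_0'A\dot X_k]\big\|=o_p(1).
\]
The same holds with $\ddot W$ in place of $\dot W$.
\end{enumerate}
Both statements also hold for a single cluster, and for $M=1$ and $n=T$.
\end{lemma}

\begin{proof}
Condition on the errors. Part (a) holds because clusters are independent and the autocovariances of $\dot X_t$ are summable.

For (b), consider the product of an entry of $\dot X_t$ and an entry of $\dot X_{t+r}$. Its autocovariance at lag $s$ is at most $C(a^{2|s|}+a^{|s+r|+|s-r|}+a^{|s|/3})$ in absolute value, which is summable in $s$ uniformly in $r$. Each entry of the average in (b) therefore has conditional variance $O(1/\nu)$, and the average is within $O_p(M/\sqrt\nu)$ of its conditional mean.

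The diagonal blocks of that mean are equal and converge to $\E[\dot X_0'A\dot X_k]$. Block $(j,j')$ is $O(a^{|j-j'|d})$, so the off-diagonal part has norm $O(a^d)$. Finally, $\|\dot W_t\|\le C\sqrt M$, and its time average in a cluster has mean square $O(M/n)$. Passing to $\ddot W$ thus costs $O_p(M/\sqrt n)$.
\end{proof}

The next lemma explains why ergodicity suffices. The score $\sigma_t$ decorrelates at long lags even if the errors do not.

\begin{lemma}\label{lem:clt}
Let $S_j=\sqrt\nu\,\En(\dot X_t^j)'\sigma_t$. For any sequences $j\ne j'$, $(S_j,S_{j'})\Rightarrow\mathcal N(0,I_2\otimes\cI)$. Also $\Delta\Rightarrow\mathcal N(0,\cI)$.
\end{lemma}

\begin{proof}
We first show that, for sums over any intervals of at most $n$ periods,
\begin{equation}\label{eq:decor}
\frac1n\sum_t\sigma_t\sigma_{t+k_n}'\to0\quad\text{in }L^1\text{ whenever }|k_n|\to\infty.
\end{equation}
By transposition we may take $k_n>0$. Let $\mathcal F_t$ be generated by $\{u_s:s\le t\}$. By \eqref{eq:stein}, $\E[\sigma_t|\mathcal F_{t-1}]=0$. Choose $\phi\in\mathcal D$ with $\E\|\phi_0-\sigma_0\|^2\le\varepsilon^2$, where $\phi_t$ is evaluated on the whole error path. Put $\phi_t^*=\phi_t-\E[\phi_t|\mathcal F_{t-1}]$. This variable is bounded, $\mathcal F_{t+L}$-measurable, and within $\varepsilon$ of $\sigma_t$ in $L^2$.

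For $k>L$, the product $\phi_t^*(\phi_{t+k}^*)'$ is $\mathcal F_{t+k+L}$-measurable and has mean zero given $\mathcal F_{t+k-1}$. Products more than $L$ periods apart are therefore orthogonal, and their sum divided by $n$ is $O(n^{-1/2})$ in $L^2$, uniformly in $k$. Replacing $\phi^*$ by $\sigma$ costs at most $C\varepsilon$ in $L^1$. This proves \eqref{eq:decor}.

Now take $G=1$ and condition on the errors. For $h_1,h_2\in\R^p$ let $\Gamma(k)=\E[\dot X_0h_1h_2'\dot X_k']$. For any two indices,
\[
\Cov(h_1'S_j,h_2'S_{j'}\mid u)=\sum_k\frac1n\sum_t\sigma_t'\,\Gamma(k)\,\sigma_{t+k+(j-j')d},
\]
where both dates lie in $\{1,\dots,n\}$. The $k$-th term is $O(a^{|k|})$ in $L^1$. So the sum converges in $L^1$ to $h_1'\cI h_2$ if $j=j'$, by the ergodic theorem, and to zero if $j\ne j'$, by \eqref{eq:decor}.

Given the errors, a linear combination $S$ of $S_j$ and $S_{j'}$ is $n^{-1/2}$ times a weighted sum of the entries of $\dot X_1,\dots,\dot X_T$. Suppose first that the weights are bounded. Split time into blocks of length $\lfloor T^{1/3}\rfloor$ separated by gaps of length $\lfloor T^{1/6}\rfloor$. The gaps contribute variance $o(1)$. The blocks can be replaced by independent ones at a total variation cost $o(1)$, and each contributes a term bounded by $O(T^{-1/6})$. Lindeberg's theorem gives
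\[
\E[e^{\ii S}|u]-e^{-\Var(S|u)/2}\to0.
\]
Truncating $\sigma_t$ and using Lemma~\ref{lem:design}(a) extends this, in probability, to the actual weights. This proves the claim for one cluster.

Second moments converge as well, so the squares of the one-cluster sums are uniformly integrable. Lindeberg's theorem over clusters gives the claim when $G\to\infty$, and independence gives it for fixed $G$. A subsequence argument covers any sequence $G$. The proof for $\Delta$ is the same.
\end{proof}

For $\phi\in\mathcal D$ define $D_\phi=\sum_{|k|\le L}\E[\dot X_0'(\E\nabla_k\phi_0)\dot X_k]$. By \eqref{eq:stein}, $D_\phi=\sum_{k\in\mathbb Z}\E[\dot X_0'\phi_0\sigma_k'\dot X_k]$. Hence
\begin{equation}\label{eq:Dphi}
\E\|\phi_0-\sigma_0\|^2\le\varepsilon^2\quad\text{implies}\quad\|D_\phi-\cI\|\le C\varepsilon.
\end{equation}

\begin{lemma}[Local asymptotic normality]\label{lem:lan}
Under $\Prob_0$, for every $h$,
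\[
d\Prob_h/d\Prob_0=\exp(h'\Delta-h'\cI h/2)+o_p(1).
\]
\end{lemma}

\begin{proof}
Let $\mathbf u$ be the array of all errors in the sample and $\mathbf p$ its density. Let $\mathbf e$ be the array with entries $e_{gt}=\dot X_{gt}h/\sqrt{GT}$. By \eqref{eq:stein}, $\mathbf p$ has an integrable weak gradient with blocks $-\mathbf p(\mathbf u)\E[\sigma_{gt}|\mathbf u]$. Take $\phi$ as in \eqref{eq:Dphi}, with $\varepsilon\le1$, and define
\[
H(\mathbf u)=\sum_{g,t}e_{gt}'\E[\sigma_{gt}|\mathbf u],\qquad H^\phi(\mathbf u)=\sum_{g,t}e_{gt}'\phi_{gt}(\mathbf u).
\]
Lemma~\ref{lem:design}(a) gives $\E(H^\phi-h'\Delta)^2\le C\varepsilon^2+o(1)$. Since $H=\E[h'\Delta|X,\mathbf u]$, the same bound holds for $\E(H^\phi-H)^2$.

The likelihood ratio is $\mathcal L(1)$, where $\mathcal L(s)=\mathbf p(\mathbf u-s\mathbf e)/\mathbf p(\mathbf u)$. Given $X$, choose a version of $\mathbf p$ that is absolutely continuous on almost every line parallel to $\mathbf e$. Then, for almost every $s$,
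\[
\mathcal L'(s)=\mathcal L(s)H^\phi(\mathbf u-s\mathbf e)+r(s),\qquad r(s)=\mathcal L(s)\,(H-H^\phi)(\mathbf u-s\mathbf e).
\]
A change of variables gives $\E|r(s)|\le\E|H(\mathbf u)-H^\phi(\mathbf u)|\le C\varepsilon+o(1)$. With $\Lambda(s)=\int_0^sH^\phi(\mathbf u-s'\mathbf e)\,ds'$, the solution of the differential equation satisfies
\[
\mathcal L(1)=e^{\Lambda(1)}+\int_0^1e^{\Lambda(1)-\Lambda(s)}r(s)\,ds.
\]
The function $\phi$ has bounded second derivatives and $\|e_{gt}\|\le C/\sqrt{GT}$. A Taylor expansion, the ergodic theorem and Lemma~\ref{lem:design}(b) therefore give, uniformly in $s\in[0,1]$,
\[
\Lambda(s)=sH^\phi(\mathbf u)-s^2h'D_\phi h/2+o_p(1).
\]
So $\sup_s|\Lambda(s)|$ is asymptotically bounded in probability, uniformly in $\varepsilon$. Let $T\to\infty$ and then $\varepsilon\to0$, and use \eqref{eq:Dphi}.
\end{proof}

\begin{lemma}\label{lem:rule}
Let $\phi$ be as in \eqref{eq:Dphi}, with $\varepsilon$ small enough. There are variables $\Xi_T\ge0$ with $\E\Xi_T^2\le C\varepsilon^2+o(1)$ such that
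\[
\Big\{\frac1M\sum_{j=1}^M\|\sqrt\nu\,\hat B_j^\phi(U)-\cI^{-1}S_j\|^2\Big\}^{1/2}\le\Xi_T+o_p(1).
\]
The rank condition holds with probability tending to one.
\end{lemma}

\begin{proof}
\emph{The initial estimator.} Divide the objective defining $\tilde B=\tilde B(U)$ by $\nu$. Since $\varrho'$ is bounded, Lemma~\ref{lem:design}(a) shows that its gradient at zero is $O_p(\sqrt{M/\nu})$. On a ball around zero of radius $c_0/\sqrt M$, with $c_0$ small, its Hessian is at least
\[
\En\,I(t\ge2)\,\varrho''(\|U_t-U_{t-1}\|+1)\,(\dot W_t-\dot W_{t-1})'(\dot W_t-\dot W_{t-1}).
\]
By Lemma~\ref{lem:design}(b), this is within $o_p(1)$ of a positive multiple of $I_M\otimes\E[(\dot X_1-\dot X_0)'(\dot X_1-\dot X_0)]$. The last matrix is positive definite. Otherwise $\dot X_th$ would be constant in $t$ for some $h\ne0$, hence zero by mixing, contrary to \ref{B4}. This proves the rank statement. Because $M^2/\nu\to0$, convexity gives $\|\tilde B\|=O_p(\sqrt{M/\nu})$.

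\emph{The residuals.} The minimizer over $\alpha$ of $\sum_t\varrho(z_t-\alpha)$ is monotone in $(z_t)$ and translation equivariant. It is therefore $1$-Lipschitz in the maximum norm. Let $\tilde U_{it}$ be $U_{it}$ minus this minimizer computed from $(U_{it})_t$. Then $\tilde U$ depends on the errors alone, and $\tilde U_t-U_t\to0$ in each cluster by the ergodic theorem. Moreover
\[
\tilde U_t-R_t=\ddot W_t\tilde B+\xi,
\]
where $\xi$ is constant over time in each cluster. Both terms on the right are $O_p(M/\sqrt\nu)$, uniformly over clusters and periods.

\emph{The one-step correction.} Replacing $R$ by $\tilde U$ in $\hat D$ changes it by $O_p(M^2/\sqrt\nu)=o_p(1)$. Lemma~\ref{lem:design}(b) then gives $\|\hat D-I_M\otimes D_\phi\|=o_p(1)$. By \eqref{eq:Dphi}, $\hat D$ is invertible with probability tending to one, and
\begin{equation}\label{eq:Dinv}
\|\hat D^{-1}-I_M\otimes\cI^{-1}\|\le C\varepsilon+o_p(1).
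\end{equation}
Expanding $\phi_t(\tilde U)$ around $R$ yields
\[
\En\ddot W_t'\phi_t(\tilde U)=\En\ddot W_t'\phi_t(R)+\hat D\tilde B+\sum_k\En\ddot W_t'\nabla_k\phi_t(R)\xi+O_p(M^{5/2}/\nu).
\]
In each cluster, $n^{-1}\sum_t\ddot W_t'\nabla_k\phi_t(\tilde U)$ has mean square $O(M/n)$ by Lemma~\ref{lem:design}(a). Using $R$ instead changes it by $O_p(M^{3/2}/\sqrt\nu)$, uniformly over clusters. The term involving $\xi$ is therefore $O_p(M^{5/2}/\sqrt{n\nu})$. Since $M^4/n\to0$, \eqref{eq:onestep} gives
\[
\sqrt\nu\,\hat B^\phi(U)=\hat D^{-1}\sqrt\nu\,\En\ddot W_t'\phi_t(\tilde U)+o_p(\sqrt M)=\hat D^{-1}(S+S^\dagger)+o_p(\sqrt M).
\]
Here $S$ stacks the $S_j$, and $S^\dagger=\sqrt\nu\,\En\dot W_t'\{\phi_t(\tilde U)-\bar\phi-\sigma_t\}$, where $\bar\phi$ is the time average of $\phi_t(\tilde U)$ in the cluster.

The time average of $\sigma_t$ tends to zero in $L^2$, and $\phi$ is bounded and Lipschitz. So the expression in braces has average mean square at most $C\varepsilon^2+o(1)$. Lemma~\ref{lem:design}(a) gives $\E\|S\|^2\le CM$ and $\E\|S^\dagger\|^2\le\{C\varepsilon^2+o(1)\}M$. By \eqref{eq:Dinv} we may take $\Xi_T=C(\varepsilon\|S\|+\|S^\dagger\|)/\sqrt M$.
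\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
(i) We first bound the length. Fix $x>0$. By Lemma~\ref{lem:clt} and Chebyshev's inequality, the fraction of indices $j$ with $|c'\cI^{-1}S_j|\le z\sqrt v+x$ converges in probability to $1-\lambda+2\kappa$ for some $\kappa>0$. Take $\phi$ as in Lemma~\ref{lem:rule}. The fraction with $|\sqrt\nu\,c'\hat B_j^\phi(U)-c'\cI^{-1}S_j|>x$ exceeds $\kappa$ with probability at most $C\varepsilon^2/(\kappa x^2)+o(1)$. Since $\gamma\to1-\lambda$ and $\hat B^\phi$ is eventually in the library, Theorem~\ref{thm:exact}(ii) gives
\[
\limsup\Prob_0\{\sqrt\nu\,q>z\sqrt v+2x\}\le C\varepsilon^2/(\kappa x^2).
\]
The left side does not depend on $\varepsilon$, and $n/T\to1$. Thus $Q_T=\sqrt{GT}\,q$ satisfies $Q_T\le z\sqrt v+o_p(1)$.

Next, exact coverage at this length forces the center to be efficient. We follow the characteristic function proof of H\'ajek's (1970) convolution theorem. Let $Z_T=\sqrt{GT}(\hat\theta-\theta_0)$, ignoring the event of vanishing probability on which the rank condition fails. By \eqref{eq:equi}, the law of $(Z_T-c'h,Q_T)$ under $\Prob_h$ does not depend on $h$. Along any subsequence there is a further one on which $(Z_T,Q_T,\Delta)\Rightarrow(Z,Q,\Delta_\infty)$ under $\Prob_0$, with $Z\in[-\infty,\infty]$ and $0\le Q\le z\sqrt v$. Lemma~\ref{lem:lan} and Le Cam's third lemma give, for real $s_1,s_2$,
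\[
\E\big[e^{\ii s_1(Z-c'h)+\ii s_2Q}e^{h'\Delta_\infty-h'\cI h/2};|Z|<\infty\big]=\E\big[e^{\ii s_1Z+\ii s_2Q};|Z|<\infty\big].
\]
The left side is entire in $h$, so we may put $h=\ii(w-s_1\cI^{-1}c)$ for $w\in\R^p$. This gives
\[
\E\big[e^{\ii s_1(Z-c'\cI^{-1}\Delta_\infty)+\ii s_2Q+\ii w'\Delta_\infty};|Z|<\infty\big]
=e^{-w'\cI w/2}\,e^{s_1^2v/2}\,\E\big[e^{\ii s_1Z+\ii s_2Q};|Z|<\infty\big].
\]
So on $\{|Z|<\infty\}$ the joint law of $(Z-c'\cI^{-1}\Delta_\infty,Q)$ and $\Delta_\infty$ is the product of a measure $\Pi$, of mass at most one, and $\mathcal N(0,\cI)$. By Theorem~\ref{thm:exact}(i) and the portmanteau theorem,
\[
1-\lambda\le\Prob\{|Z|\le Q\}=\int\Prob\{|\mathcal N(x_1,v)|\le x_2\}\,\Pi(dx_1,dx_2).
\]
For $x_2\le z\sqrt v$ the integrand is at most $1-\lambda$, with equality only at $(0,z\sqrt v)$. Hence $\Pi$ is the unit mass at that point. Therefore $Z_T=c'\cI^{-1}\Delta+o_p(1)$ and $Q_T=z\sqrt v+o_p(1)$.

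(ii) Suppose that the probability tends to one along a subsequence, for some $\ell>0$. By Lemma~\ref{lem:lan} and contiguity, it does so under every $\Prob_h$. Let $h_k=k\ell\,\cI^{-1}c/v$, so that $\theta_k=c'\beta_{h_k}=\theta_0+k\ell/\sqrt{GT}$. Pass to a further subsequence on which the $\Prob_{h_k}$-probabilities that $\CI'$ lies entirely above, and entirely below, $\theta_k$ converge to $a_k$ and $b_k$ for all $k\ge0$. Then $a_k+b_k\le\lambda$.

The test that rejects when $\CI'$ lies above $\theta_k$ has limiting level $a_k$ at $h_k$ and asymptotic power at least $1-b_{k+1}$ at $h_{k+1}$. Lemma~\ref{lem:lan} and the Neyman--Pearson lemma give
\[
\Phi^{-1}(1-a_k)+\Phi^{-1}(1-b_{k+1})\le\ell/\sqrt v.
\]
The function $x\mapsto\Phi^{-1}(1-x)$ is nonnegative, decreasing and convex on $(0,1/2]$. So $\Phi^{-1}(1-a_k)+\Phi^{-1}(1-b_k)\ge2z$. Summing the display over $k=0,\dots,k^*$ gives $2k^*z\le(k^*+1)\ell/\sqrt v$. Letting $k^*\to\infty$ gives $\ell\ge2z\sqrt v$.
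\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:qr}]
Condition on $J$, which takes finitely many values, and put $d_j=(j-J)d$. Equation \eqref{eq:aug} is a regression of $y_{it}$ on $(x_{i,t+d_j})_{j\le m}$. By \ref{A4}, it is a correctly specified quantile model that satisfies \ref{A1} and \ref{A2} for each large $d$. Let $D_d$ and $V_d$ be its matrices in \ref{A3}. We compute their limits as $d\to\infty$. All bounds are uniform in $i$, which we suppress. Write $\dot x_t=x_t-\E x_t$ and $\psi_t=\psi_\tau(u_t)$.

Block $J$ of the centered regressor in \ref{A3} is $\tilde x_t$. By mixing, block $j\ne J$ is $\dot x_{t+d_j}$ plus a constant of order $a^d$. Dropping these constants changes $D_d$ and $V_d$ by $O(da^d)$.

Each off-diagonal block of $D_d$ contains a centered factor $\dot x_{t+d_j}$ dated at least $d$ periods before or after all the other factors. It is therefore $O(a^d)$. The diagonal blocks are $D$ for $j=J$. For $j\neq J$ they tend to $D_0=\lim N^{-1}\sum_i\E f_{it}\Var(x_{it})$. This limit exists by \ref{A4} and the uniformity of the approximation, and it is positive definite by \ref{A1} and \ref{A2}.

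For $j\ne J$, block $(j,J)$ of $V_d$ averages $\sum_k\E[\dot x_{d_j}\psi_0(\psi_k\tilde x_k)']$. The three factors are centered, and one is separated from the other two by at least $\max(d,|k|)/2$ periods. So the sum tends to zero.

For $j,j'\ne J$, block $(j,j')$ averages $\sum_k\E[\dot x_{d_j}\psi_0\psi_k\dot x_{k+d_{j'}}']$. By \ref{A4}, $\E[\dot x_s\psi_t]=0$ for all $s,t$. The cumulant bound shows that the $k$-th term equals
\[
\Cov(x_0,x_{k+d_{j'}-d_j})\,\E[\psi_0\psi_k]+O(a^{\max(d,|k|)/3}).
\]
So the block tends to $V_0$ if $j=j'$ and to zero otherwise. Hence \ref{A3} holds for large $d$, and $\Sigma_d=D_d^{-1}V_dD_d^{-1}$ tends to a positive definite block diagonal matrix whose block $J$ is $\Sigma$.

Fix a large $d$. Lemma~\ref{lem:ggv} gives $\sqrt{Nl}(\hat B^{(k)}-B_0)\Rightarrow\mathcal N(0,\Sigma_d)$ in each cell. The joint law of the cells is within $CNb\,a^{(\log T)^2-md}\to0$ of the product law in total variation, so the $b$ limits are independent. Also $bl/T\to1$.

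The coverage indicator and the scaled length are almost everywhere continuous functions of these $b$ vectors. As $d\to\infty$, the limits of the $c'(\hat B_j^{(k)}-B_{0j})$ become independent over $j$ and $k$, with variances depending only on $j$. Thus the $\eta_{j1}$ converge to $m$ independent $|t_{b-1}|$ variables, and the coverage converges to $k_1/m$. Finally, $NTs_J^2$ converges to $c'\Sigma c\,\chi^2_{b-1}/(b-1)$, independently of the placebo statistics.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limits}]
(i) Let $\Prob_0$ denote the i.i.d.\ normal case. Add to the errors of all units one independent stationary Markov chain on $\{0,1\}$ that switches with probability $\varepsilon\in(0,1)$. The new errors are stationary and geometrically $\beta$-mixing. Their $\tau$-quantile is $\Phi^{-1}(\tau)+c_\tau$, where $c_\tau>0$ does not depend on $\varepsilon$.

With probability $(1-\varepsilon)^{T-1}/2$ the chain is zero throughout the sample, and then the data have law $\Prob_0$. Letting $\varepsilon\to0$, the interval misses $1+\zeta\{\Phi^{-1}(\tau)+c_\tau\}$ with $\Prob_0$-probability at most $2\lambda$. It misses $1+\zeta\Phi^{-1}(\tau)$ with $\Prob_0$-probability at most $\lambda$. So it contains both points with probability at least $1-3\lambda$.

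(ii) Let $S$ be uniform on one period of $\pi$, including $0$, and independent of everything else. The errors $u_t+\pi_{t+S}/\sqrt T$ satisfy \ref{S}, and the law of the resulting data is contiguous to the i.i.d.\ normal one. Given $X$ and $S$, the standardized least squares error is $\mathcal N(\mu_S,1)$, where
\[
\mu_S=T^{-1/2}\sum_t(x_t-\bar x)\pi_{t+S}\Big/\Big\{\sum_t(x_t-\bar x)^2\Big\}^{1/2}.
\]
The conditional coverage of the least squares interval is at most $1-\lambda$ for every $S$, and $\mu_0$ converges in probability to a positive constant. Its coverage therefore has upper limit below $1-\lambda$. By contiguity, so does that of any interval whose endpoints are within $o_p(T^{-1/2})$ of its endpoints. This contradicts validity under \ref{S}.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Arellano, M., A. Higgins, and M. Weidner (2026). Quantile methods in large panels with fixed effects. arXiv:2610.38665.

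Bahadur, R. R., and L. J. Savage (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Annals of Mathematical Statistics} 27.

Besag, J., and P. Clifford (1989). Generalized Monte Carlo significance tests. \emph{Biometrika} 76.

Bickel, P. J. (1982). On adaptive estimation. \emph{Annals of Statistics} 10.

Chen, K., A. F. Galvao, S. Rho, T. J. Vogelsang, and J. Yoon (2026). Fixed-smoothing uniform inference for quantile regression. arXiv:2609.05883.

Chernozhukov, V., C. Hansen, and M. Jansson (2009). Finite sample inference for quantile regression models. \emph{Journal of Econometrics} 152.

Chiang, H. D., and W. B. Wu (2026). Bias correction and inference for panel quantile regression. arXiv:2610.36443.

Chung, E., and J. P. Romano (2013). Exact and asymptotically robust permutation tests. \emph{Annals of Statistics} 41.

Coudin, E., and J.-M. Dufour (2009). Finite-sample distribution-free inference in linear median regressions under heteroscedasticity and non-linear dependence of unknown form. \emph{Econometrics Journal} 12.

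Galvao, A. F., J. Gu, and S. Volgushev (2020). On the unbiased asymptotic normality of quantile regression with fixed effects. \emph{Journal of Econometrics} 218.

Galvao, A. F., C. Lamarche, and T. Parker (2025). Partitioned wild bootstrap for panel data quantile regression. arXiv:2507.18494.

Galvao, A. F., T. Parker, and Z. Xiao (2024). Bootstrap inference for panel data quantile regression. \emph{Journal of Business \& Economic Statistics} 42.

Galvao, A. F., and J. Yoon (2024). HAC covariance matrix estimation in quantile regression. \emph{Journal of the American Statistical Association} 119.

Guan, L. (2024). A conformal test of linear models via permutation-augmented regressions. \emph{Annals of Statistics} 52.

H\'ajek, J. (1970). A characterization of limiting distributions of regular estimates. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 14.

Hannan, E. J. (1963). Regression for time series. In \emph{Time Series Analysis}, ed.\ M. Rosenblatt. Wiley.

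Harris, K. D. (2020). A shift test for independence in generic time series. arXiv:2012.06862.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58.

Ibragimov, R., and U. K. M\"uller (2010). $t$-statistic based correlation and heterogeneity robust inference. \emph{Journal of Business \& Economic Statistics} 28.

Kato, K., A. F. Galvao, and G. Montes-Rojas (2012). Asymptotics for panel quantile regression models with individual effects. \emph{Journal of Econometrics} 170.

Khan, S., and E. Tamer (2026). Stationary errors and quantile regression in short panels. arXiv:2608.08750.

Koenker, R. (2004). Quantile regression for longitudinal data. \emph{Journal of Multivariate Analysis} 91.

Koenker, R., and G. Bassett (1978). Regression quantiles. \emph{Econometrica} 46.

Kreiss, J.-P. (1987). On adaptive estimation in stationary ARMA processes. \emph{Annals of Statistics} 15.

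Lei, L., and P. J. Bickel (2021). An assumption-free exact test for fixed-design linear models with exchangeable errors. \emph{Biometrika} 108.

P\"otscher, B. M. (2002). Lower risk bounds and properties of confidence sets for ill-posed estimation problems with applications to spectral density and persistence estimation, unit roots, and estimation of long memory parameters. \emph{Econometrica} 70.

Preinerstorfer, D., and B. M. P\"otscher (2016). On size and power of heteroskedasticity and autocorrelation robust tests. \emph{Econometric Theory} 32.

Robinson, P. M., and F. J. Hidalgo (1997). Time series regression with long-range dependence. \emph{Annals of Statistics} 25.

Steigerwald, D. G. (1992). Adaptive estimation in time series regression models. \emph{Journal of Econometrics} 54.

Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. \emph{Annals of Statistics} 3.

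Wen, K., T. Wang, and Y. Wang (2025). Residual permutation test for regression coefficient testing. \emph{Annals of Statistics} 53.

Yang, Y., and A. K. Kuchibhotla (2025). Selection and aggregation of conformal prediction sets. \emph{Journal of the American Statistical Association} 120.

Yuan, A. E., and W. Shou (2024). A rigorous and versatile statistical test for correlations between stationary time series. \emph{PLoS Biology} 22.

\endgroup
\end{document}
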